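# Multi-armed Bandit Mechanism With Private Histories: Thompson Sampling at a Cost of Optimal Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform repeatedly chooses which seller's item to display, and each seller privately holds earlier sales data for her item. Liu, Cai and Zhang proposed a mechanism that elicits such histories for $\epsilon$-greedy when all histories have the same size, and asked for a mechanism consistent with Thompson sampling. We give one that is strictly truthful in dominant strategies for every horizon $T\ge2$ and for histories of unequal, privately known sizes up to a bound $n$. Sellers keep a fixed commission on each sale and are never charged. With $K$ sellers, the expected payment beyond commissions is at most $\mathrm{poly}(n,K)\log^2T$. The order $\log^2T$ is optimal, because the sellers' gains from inventing one success add up to exactly the Bayesian regret. We also treat $\epsilon$-greedy for all horizons and unequal sizes, and show that the earlier mechanism can be manipulated over long horizons.

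## Keywords

Multi-armed bandit, Mechanism design, Private history, Thompson sampling, Limited liability

## 1. INTRODUCTION

A recommender learns the conversion rate of a new item by displaying it, and each display of a poor item has a cost. The seller often has data from other channels that would shorten this process. But she earns a commission on each sale, so she prefers whichever report brings the most traffic.

Liu, Cai and Zhang [14] formalized this problem as the multi-armed bandit with private histories (PH-MAB). Their main result, Theorem 5, states that a multi-round $\epsilon$-greedy mechanism is truthful when all true and reported histories have the same size. Its proof treats $T=2$ and $\epsilon=0$. That mechanism may charge sellers, and a fixed $\epsilon>0$ causes linear regret. They leave Thompson sampling as an open problem.

### 1.1 Our approach

Paying nothing is weakly truthful in this model. However, as observed in [14], a share of each sale goes directly to the seller. We therefore let each seller keep a commission $\lambda$ per sale and allow only nonnegative bonuses on top. Topping every seller up to $\lambda$ in every round is then weakly truthful, but costs order $\lambda KT$. The question is how small the bonuses can be.

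We score each report against two rewards of the seller's arm, with a stake large enough to outweigh her gain from lying. Under Thompson sampling this gain is a sum of posterior covariances, and we show that it is small when her rivals are honest. Dishonest rivals could make it larger. We therefore let the stake grow when the rivals' rewards disagree with their reports, in a way that costs little when they are honest.

### 1.2 Our contributions

Our main result, Theorem 4, is a strictly truthful mechanism consistent with unmodified Thompson sampling. Its expected total bonus is
$$O\big(\lambda K^4n^{11}(n+\log KT)^2\big).$$
Theorem 1 shows that every truthful commission mechanism for Thompson sampling pays at least $\lambda$ times the regret. For fixed $n$ and $K$, the least worst-case bonus is therefore $\Theta(\log^2T)$. Moreover, our revenue loss has optimal order among all commission mechanisms, whatever algorithm they use (Theorem 5).

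For $\epsilon$-greedy with $\epsilon>0$, Theorem 3 removes the equal-size assumption and gives strict truthfulness for all horizons, at cost $\tilde O(\sqrt T)$. New payments are needed even for equal sizes: Section 5.1 shows that the reduction to $T=2$ in [14] fails.

## 2. RELATED WORKS

Most work on truthful bandits elicits a private value or cost rather than information about the reward distribution [2, 3]. Ghalme et al. [10] use Thompson sampling in that line of work and obtain within-period truthfulness with high probability. The dynamic pivot and team mechanisms [4, 1] implement efficient policies, and Thompson sampling is not Bayes-optimal. Other papers study bandit algorithms under manipulated rewards [8], wrong priors [15] or corrupted initial data [20], without making honesty optimal.

Our payments use three known ideas. Boutilier [5] compensates an expert who has an interest in the decision. Frongillo, Chen and Kash [9] show that two samples suffice to elicit a Beta posterior, and Lemma 3 is a quantitative version of this. Chen et al. [6] remove the effect of a randomized decision on a score by inverse probability weighting. Combining these ideas with the trivial bound on the gain from lying gives bonuses linear in $T$. Our contribution is the reduction to $\log^2T$ and the matching lower bound. Our stakes are also related to the side bets of Crémer and McLean [7] and to the use of extreme likelihood ratios by Mirrlees [16].

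The analysis starts from the probability matching property of Thompson sampling [19], as used by Russo and Van Roy [18]. The order $\log^2T$ for Bayesian regret goes back to Lai [12]. We prove the regret estimates that we need, but claim no novelty for that rate.

## 3. MODEL

### 3.1 Setting of multi-armed bandit

There are $K\ge2$ arms and $T\ge2$ rounds. Arm $k$ gives independent Bernoulli rewards with mean $\theta_k$, and the means have independent uniform priors. In round $t$ the designer pulls arm $a_t$ and observes $r_t$. The *common history* $C_t$ records the pulls and rewards before round $t$.

We identify a history of one arm with its numbers $h=(s,f)$ of successes and failures, and write $|h|=s+f$. Its posterior density $\pi_h$ is $\mathrm{Beta}(s+1,f+1)$, with mean $R(h)=(s+1)/(|h|+2)$. With $h^+=(s+1,f)$,
$$\pi_h(x)\le |h|+1,\qquad x\,\pi_h(x)=R(h)\,\pi_{h^+}(x).\tag{1}$$
For a profile $H$ of histories, $\pi_H$ is the product density. Adding observations to a profile means adding their counts.

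Suppose the designer starts from a profile $Q$. *Thompson sampling* draws $X\sim\pi_{Q+C_t}$ and pulls the arm with the largest coordinate. We write $p_t(k)>0$ for the probability that this is arm $k$. The *$\epsilon$-greedy* algorithm explores a uniformly random arm with probability $\epsilon$, and otherwise pulls an arm of largest mean under $\pi_{Q+C_t}$.

### 3.2 PH-MAB Model

Seller $k$ holds $H_k\in\mathcal H=\{h:|h|\le n\}$, where $n\ge1$. She reports any $Q_k\in\mathcal H$, so she may also lie about the size. Let $\mathbb E_H^Q$ denote expectation when $\theta\sim\pi_H$ and the algorithm starts from $Q$. Under this law, $\theta$ given $C_t$ has density $\pi_{H+C_t}$, whatever $Q$ is.

DEFINITION 1. *Fix $\lambda\in(0,1)$. A commission mechanism consistent with an algorithm runs that algorithm from the reports. It pays $\lambda r_t$ to seller $a_t$ in round $t$, and a bonus $b_k\ge0$ to each seller $k$ in round $T$.*

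These are PH-MAB mechanisms in the sense of [14], and they are individually rational on every realization. Let $V_k(H,Q)=\sum_t\mathbb E_H^Q[\theta_k\mathbf 1\{a_t=k\}]$ be the expected sales of seller $k$. Her utility is $u_k(H,Q)=\lambda V_k(H,Q)+\mathbb E_H^Q b_k$.

DEFINITION 2. *A mechanism is truthful if $u_k(H,(H_k,Q_{-k}))\ge u_k(H,Q)$ for all $k,H,Q$. It is strictly truthful if the inequality is strict whenever $Q_k\ne H_k$.*

Both the rivals' true histories and their reports are arbitrary here. The definition in [14] conditions only on $H_k$, which is the special case in which $H_{-k}$ is empty.

DEFINITION 3. *The subsidy, regret and revenue at $H$ are*
$$B(H)=\sum_k\mathbb E_H^Hb_k,\qquad Reg(H)=T\,\mathbb E_H\max_k\theta_k-\sum_kV_k(H,H),$$
$$Rev(H)=(1-\lambda)\big(T\,\mathbb E_H\max_k\theta_k-Reg(H)\big)-B(H).$$

Throughout, $L=n+\log(2KT^2)\ge n+2$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

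## 4. OUR RESULT

### 4.1 Intuitions and characterizations

We first determine how much a lie is worth under Thompson sampling. Let $Z_k(x)$ indicate that $x_k$ is the largest coordinate of $x$. The symbols $\mathbb E_t$, $\mathbb P_t$ and $\mathrm{Cov}_t$ refer to auxiliary draws, such as $X\sim\pi_{Q+C_t}$, with $C_t$ and $\theta$ held fixed.

Under $\mathbb E_Q^Q$ and given $C_t$, the vector $\theta$ and the algorithm's draw are independent and identically distributed. Hence, for every bounded $\varphi$,
$$\mathbb E_Q^Q\big[\varphi(\theta)(\mathbf 1\{a_t=k\}-Z_k(\theta))\big]=-\mathbb E_Q^Q\,\mathrm{Cov}_t(\varphi(X),Z_k(X)).\tag{2}$$

THEOREM 1. *Every truthful commission mechanism consistent with Thompson sampling satisfies $B(H)\ge\lambda\,Reg(H)$ at every profile in which no history equals $(n,0)$.*

PROOF. Fix $k$ and let her rivals report truthfully. Put $V_k^*=T\,\mathbb E_H[\theta_kZ_k(\theta)]$. Applying (2) to $\varphi=\theta_k\pi_H/\pi_Q$ gives
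$$V_k(H,Q)-V_k^*=-\sum_t\mathbb E_Q^Q\,\mathrm{Cov}_t(\varphi(X),Z_k(X)).$$
If $|H_k|<n$, let her report $H_k^+$. Then $\varphi$ is constant by (1), so $V_k(H,Q)=V_k^*$.

Otherwise $H_k=(s,f)$ with $f\ge1$, and we let her report $(s+1,f-1)$. Then $\varphi$ is a positive multiple of $1-\theta_k$. Since $Z_k$ is nondecreasing in coordinate $k$, the covariances are nonpositive and $V_k(H,Q)\ge V_k^*$.

Her bonus after the lie is nonnegative, so truthfulness requires $\mathbb E_H^Hb_k\ge\lambda(V_k^*-V_k(H,H))$. Summing over $k$ proves the theorem. □

The upper bound must cover all lies, and needs two lemmas. Let $d(x,y)$ be the Euclidean distance between $(\sqrt x,\sqrt{1-x})$ and $(\sqrt y,\sqrt{1-y})$. Its balls are intervals. With $\mathrm{kl}$ the Bernoulli relative entropy, the standard Hellinger inequalities are
$$|x-y|\le d(x,y)\le\sqrt{2|x-y|},\qquad d(x,y)^2\le \mathrm{kl}(x,y).$$
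Let $m_j$ be the number of pulls of arm $j$ before round $t$, and set
$$w(m)=4\sqrt{L/(m+1)},\qquad w_j=w(m_j),\qquad I_j=\{x:d(x,\theta_j)\le w_j\}.$$

LEMMA 1. *For any algorithm and any $t$, there is an event $\mathcal G_t$, determined by $(\theta,C_t)$ and of probability at least $1-1/T$, on which the following holds for every arm $j$. The posterior obtained by adding the observations of arm $j$ to any $h$ with $|h|\le n+1$ has mass at most $1/(KT)$ outside $I_j$. If $|h|\le n$, its mean is within $w_j$ of $\theta_j$.*

PROOF. Let $\mathcal G_t$ say that every arm with $m_j\ge1$ has empirical mean $\bar r_j$ satisfying $d(\bar r_j,\theta_j)\le\sqrt{L/m_j}$. By Chernoff's bound and a union bound over arms and sample counts, it fails with probability at most $2KTe^{-L}\le1/T$.

The claims are trivial if $m_j=0$. Otherwise write the posterior as $\mathrm{Beta}(a+1,b+1)$, and put $N=a+b+1\ge m_j+1$. Its mass above $y$ is $\Pr(\mathrm{Bin}(N,y)\le a)$. So, by Chernoff's bound, all but $2e^{-L}\le 1/(KT)$ of its mass lies within $d$-distance $\sqrt{L/N}$ of $a/N$. Also $|a/N-\bar r_j|\le L/(m_j+1)$. The three distances sum to at most $(1+2\sqrt2)\sqrt{L/(m_j+1)}\le w_j$.

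If $|h|\le n$, the posterior mean differs from $\bar r_j$ by at most $\min\{1,L/(m_j+1)\}\le\sqrt{L/(m_j+1)}$, which gives the last claim. □

For Thompson sampling define
$$A_t(i,j)=p_t(i)\,w_i\,\mathbf 1\{|\theta_i-\theta_j|\le2w_i\},\qquad c_t=\sum_j\mathrm{Cov}_t(X_j,Z_j(X)).$$

LEMMA 2. *Let $Q\in\mathcal H^K$, and let the histories in $H$ have size at most $n+1$. If $i\ne j$ and $\omega\ge0$ is a function of $\theta_i$ alone or of $\theta_j$ alone, then*
$$\sum_t\mathbb E_H^Q[\omega A_t(i,j)]=O(nL^2)\,\mathbb E_H\omega.\tag{3}$$
*Moreover,*
$$\sum_t\mathbb E_H^Qc_t=O(K^2nL^2).\tag{4}$$

PROOF. In (3) we may replace $p_t(i)$ by $\mathbf 1\{a_t=i\}$. Arm $i$ is pulled at most once for each value of $m_i$. By independence of $\theta_i,\theta_j$ and by (1), the sum is at most
$$\sum_{m<T}w(m)\,\mathbb E_H[\omega\mathbf 1\{|\theta_i-\theta_j|\le2w(m)\}]\le4(n+2)\,\mathbb E_H\omega\sum_{m<T}w(m)^2 .$$
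The last sum is at most $16L^2$.

For (4), take independent draws $X,X'\sim\pi_{Q+C_t}$, and let $i,j$ be the indices of their largest coordinates. Then $c_t=\mathbb E_t[X_i-X_j]$. On $\mathcal G_t$, both draws lie in $I_1\times\dots\times I_K$ except with probability $2/T$. If they do and $i\ne j$, then $X_i\ge X_j$ and $X'_j\ge X'_i$ imply
$$|\theta_i-\theta_j|\le2w_{ij},\qquad\text{where } w_{ij}=\max(w_i,w_j).\tag{5}$$
It follows that $X_i-X_j\le4w_{ij}$. For any fixed $i\neq j$ we have
$$p_t(i)p_t(j)\,w_{ij}\,\mathbf 1\{|\theta_i-\theta_j|\le2w_{ij}\}\le A_t(i,j)+A_t(j,i).\tag{6}$$
Thus $c_t\le2/T+8\sum_{i\ne j}A_t(i,j)$ on $\mathcal G_t$, and $c_t\le1$ always. Now apply (3). □

Fix a seller $k$ and reports $Q_{-k}$. Let $g_{h,h'}(y)\le T$ be the increase in her expected sales when she holds $h$ and reports $h'$ instead of $h$, given $\theta_{-k}=y$. If her rivals' true histories are $D$, of any sizes, her gain is
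$$G_{h,h'}(D)=\int g_{h,h'}\,\pi_D .$$

THEOREM 2. *Let $\Psi:[0,1]^{K-1}\to[0,1]$ be $\Lambda$-Lipschitz in each coordinate, with $\Lambda\ge1$. Under Thompson sampling, for all $h,h'\in\mathcal H$,*
$$\int g_{h,h'}\,\Psi\,\pi_{Q_{-k}}\le O\big((\Lambda K^2n+Kn^3)L^2\big).$$

PROOF. The integral equals $J(h')-J(h)$, where
$$J(q)=\sum_t\mathbb E_{(h,Q_{-k})}^{(q,Q_{-k})}\big[\theta_k\Psi(\theta_{-k})(\mathbf 1\{a_t=k\}-Z_k(\theta))\big].$$

**Step 1: a covariance bound.** If $\varphi$ is $\Lambda$-Lipschitz in each coordinate, then
$$|\mathrm{Cov}_t(\varphi(X),Z_k(X))|\le\Lambda c_t.\tag{7}$$
We follow Newman's argument [17]. Harris's inequality [11] says that functions of independent variables that are monotone in the same directions have nonnegative covariance. Put $\xi=X_k-\sum_{j\ne k}X_j$. The functions $\Lambda\xi\pm\varphi$ and $Z_k$ are nondecreasing in $X_k$ and nonincreasing in the other coordinates. Hence $|\mathrm{Cov}_t(\varphi,Z_k)|\le\Lambda\,\mathrm{Cov}_t(\xi,Z_k)$.

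For each $j$, the numbers $\mathrm{Cov}_t(X_j,Z_i)$ sum to zero over $i$ and are nonpositive for $i\ne j$. So $-\mathrm{Cov}_t(X_j,Z_k)\le\mathrm{Cov}_t(X_j,Z_j)$ for $j\ne k$, which proves (7).

**Step 2: the true report.** Apply (2) and (7) to $\varphi=\theta_k\Psi$. By (4), $|J(h)|=O(\Lambda K^2nL^2)$.

**Step 3: the false report.** Let $Q=(h',Q_{-k})$ and write $\mathbb E=\mathbb E_{(h^+,Q_{-k})}^{Q}$. Let $W$ be drawn, independently of $X$, from the posterior of arm $k$ started at $h^+$. Given $C_t$, the vector $\theta$ has the law of $(W,X_{-k})$. Put
$$M(x)=\max_{j\ne k}x_j,\qquad \delta_t(z)=\mathbb P_t(X_k>z)-\mathbb P_t(W>z).$$
Using (1) and conditioning on $C_t$,
$$J(h')=R(h)\sum_t\mathbb E\Big[-\mathrm{Cov}_t(\Psi(X_{-k}),Z_k(X))+\mathbb E_t\big[\Psi(X_{-k})\,\delta_t(M(X))\big]\Big].\tag{8}$$
By (7) and (4), the covariance terms contribute $O(\Lambda K^2nL^2)$.

To bound the other terms, set
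$$\omega=\theta_k^{-1/2}+(1-\theta_k)^{-1/2},\qquad \eta=\min\{1,\,8(n+1)w_k\omega\}.$$
We claim that on $\mathcal G_t$, for all $z$,
$$\delta_t(z)\le\eta\,\mathbf 1\{z\in I_k\}\,\mathbb P_t(X_k>z)+3/T.\tag{9}$$
Let $\mu,\nu$ be the laws of $X_k,W$ conditioned on $I_k$. By Lemma 1, conditioning changes each law by at most $1/T$ in total variation. The ratio $d\nu/d\mu$ is proportional to $x^a(1-x)^b$ with $|a|,|b|\le n+1$.

If $\eta<1$, then $w_k\omega<1/2$, and every $x\in I_k$ satisfies
$$\Big|\log\frac x{\theta_k}\Big|+\Big|\log\frac{1-x}{1-\theta_k}\Big|\le4w_k\omega .$$
So $\log(d\nu/d\mu)$ varies by at most $\eta$ on $I_k$, and $\nu\ge e^{-\eta}\mu\ge(1-\eta)\mu$. The bound $\nu\ge(1-\eta)\mu$ is trivial if $\eta=1$. For $z\notin I_k$, the two laws have the same mass above $z$. This proves (9).

**Step 4: summing over rounds.** By (9), on $\mathcal G_t$ the last term inside the expectation in (8) is at most
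$$\eta\,\mathbb P_t\big(Z_k(X)=1,\ M(X)\in I_k\big)+3/T.$$
Take an independent copy $X'$ of $X$ and split according to its largest coordinate. By (5), the last display is at most
$$\eta\,p_t(k)\,\mathbb P_t(M(X)\in I_k)+\eta\sum_{j\ne k}p_t(k)p_t(j)\mathbf 1\{|\theta_k-\theta_j|\le2w_{kj}\}+5/T.$$
This bound is nonnegative, so we may take its expectation over the whole space and add $1/T$ for the failure of $\mathcal G_t$.

Given $(C_t,\theta_k)$, the vector $\theta_{-k}$ has the law of $X_{-k}$, while $\eta$, $p_t(k)$ and $I_k$ are fixed. So in expectation we may replace $\mathbb P_t(M(X)\in I_k)$ by $\mathbf 1\{M(\theta)\in I_k\}$, which is at most $\sum_{j\ne k}\mathbf 1\{|\theta_k-\theta_j|\le w_k\}$. By (6), the last terms of (8) therefore sum to at most
$$6+8(n+1)\sum_{j\ne k}\sum_t\mathbb E\big[\omega\,(2A_t(k,j)+A_t(j,k))\big].$$
By (1), $\mathbb E\omega\le4(n+2)$. So (3) bounds this by $O(Kn^3L^2)$. □

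### 4.2 A multi-round mechanism for $\epsilon$-greedy

Let $R_2(q)=\int x^2\pi_q(x)\,dx$. We score a report $q$ against two rewards by
$$S(q;x_1,x_2)=1-\tfrac12(x_1-R(q))^2-\tfrac12(x_1x_2-R_2(q))^2\in[0,1].$$
Let $\bar S(q,h)$ be its expectation when the arm's mean has density $\pi_h$, and put $\gamma=1/(8(n+3)^4)$.

LEMMA 3. *For distinct $h,q\in\mathcal H$, we have $\bar S(h,h)-\bar S(q,h)\ge\gamma$.*

PROOF. The difference is $\frac12(R(h)-R(q))^2+\frac12(R_2(h)-R_2(q))^2$. Distinct means differ by at least $(n+2)^{-2}$, which suffices.

If both means equal $\mu$, then $N=|h|+2$ and $N'=|q|+2$ differ, and
$$|R_2(h)-R_2(q)|=\frac{\mu(1-\mu)|N-N'|}{(N+1)(N'+1)}.$$
Both $\mu|N-N'|$ and $(1-\mu)|N-N'|$ are positive integers, so the numerator is at least $1/2$. The denominator is at most $(n+3)^2$. □

MECHANISM 1. *Arm selection: run $\epsilon$-greedy from the reports.*

*Payments: pay the commissions. With gains computed for $\epsilon$-greedy, let*
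$$Y_k=1+\max_{h,h'\in\mathcal H,\ D\in\mathcal H^{K-1}}G_{h,h'}(D),\qquad \kappa=\Pr(\mathrm{Bin}(T,\epsilon/K)\ge2).$$
*If arm $k$ is pulled in at least two exploration rounds, and the first two give rewards $x_1,x_2$, pay $b_k=\lambda Y_kS(Q_k;x_1,x_2)/(\gamma\kappa)$. Otherwise $b_k=0$.*

THEOREM 3. *For every $\epsilon\in(0,1]$ and $T\ge2$, Mechanism 1 is strictly truthful, and $B(H)=O(\lambda K^2n^5\sqrt{LT/\epsilon})$ for every $H$.*

PROOF. Exploration is independent of $\theta$ and of the reports, so the expected bonus is $\lambda Y_k\bar S(Q_k,H_k)/\gamma$. The stake $Y_k$ does not depend on $Q_k$. A lie loses at least $\lambda Y_k$ in bonus by Lemma 3, and gains at most $\lambda(Y_k-1)$ in commission. This proves strict truthfulness.

To bound $Y_k$, let $e_t$ be the smallest number of exploration pulls of any arm before round $t$. It is independent of $\theta$. On $\mathcal G_t$, the indicator that $k$ is the greedy arm equals $Z_k(\theta)$ unless $|\theta_k-\max_{j\neq k}\theta_j|\le2w(e_t)$. By (1), the two disagree with probability at most $1/T+4(n+1)\mathbb E w(e_t)$.

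Since $\mathbb E[1/(1+\mathrm{Bin}(t-1,p))]\le1/(tp)$, summing over arms gives $\mathbb Ew(e_t)^2\le16LK^2/(\epsilon t)$. Hence $V_k(H,Q)$ is within $O(nK\sqrt{LT/\epsilon})$ of
$$\epsilon TR(H_k)/K+(1-\epsilon)T\,\mathbb E_H[\theta_kZ_k(\theta)],$$
which does not depend on $Q$. So $Y_k=O(nK\sqrt{LT/\epsilon})$, and $B(H)\le\lambda\sum_kY_k/\gamma$. □

### 4.3 A multi-round mechanism for Thompson sampling

A *test* for seller $k$ consists of a schedule and a stake. The schedule is a sequence of arms $\sigma=(k,k,\sigma_3,\dots,\sigma_\tau)$ with $\tau\le T$ and $\sigma_t\ne k$ for $t\ge3$. The stake is a function $Y(r_3,\dots,r_\tau)\ge0$. The test pays
$$\frac\lambda\gamma\cdot\frac{\mathbf 1\{(a_1,\dots,a_\tau)=\sigma\}}{\prod_{t\le\tau}p_t(\sigma_t)}\cdot S(Q_k;r_1,r_2)\,Y(r_3,\dots,r_\tau).$$
It never changes the arm selection, and pays only if Thompson sampling happens to follow $\sigma$.

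When we sum over reward sequences, the selection probabilities cancel. Since the arms are independent, the expected payment is
$$(\lambda/\gamma)\,\bar S(Q_k,H_k)\,\bar Y(H_{-k}).\tag{10}$$
Here $\bar Y(D)$ is the mean of $Y$ when $\theta_{-k}\sim\pi_D$ and arms are pulled according to the fixed schedule $\sigma$.

MECHANISM 2. *Arm selection: run Thompson sampling from the reports.*

*Payments: pay the commissions, and let $b_k$ be the total payment of the following tests. Put $\ell=4Kn^2$. If $T<2+(K-1)\ell$, use the single schedule $(k,k)$ with stake $T+1$. Otherwise use:*

- *An audit. After $(k,k)$, the schedule lists each rival $\ell$ times in a fixed order. If $x$ denotes the rivals' rewards, the stake is $1+2\Gamma(x)$, where*
$$\Gamma(x)=\max_{h,h'\in\mathcal H}G_{h,h'}(Q_{-k}+x)\ge0.$$
- *A run test for each $j\ne k$ and $z\in\{0,1\}$. After $(k,k)$, the schedule lists arm $j$ exactly $T-2$ times. The stake is $(n+1)^2/P_{j,z}$ if all these rewards equal $z$, and zero otherwise. Here $P_{j,z}$ is the probability that $T-2$ rewards all equal $z$ when $\theta_j\sim\pi_{Q_j}$.*

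The audit handles rivals who withhold observations. The run tests handle rivals who invent them.

THEOREM 4. *For all $K\ge2$, $n\ge1$ and $T\ge2$, Mechanism 2 is a strictly truthful commission mechanism consistent with Thompson sampling. Every lie lowers the seller's utility by at least $\lambda$, whatever her rivals hold and report. For every $H$,*
$$B(H)=O(\lambda K^4n^{11}L^2).$$

PROOF. Fix $k$ and $Q_{-k}$, and let $D=H_{-k}$. Let $U(D)$ be the sum of $\bar Y(D)$ over the tests of seller $k$. It does not depend on $Q_k$. By (10) and Lemma 3, a lie loses at least $\lambda U(D)$ in bonus. The incentive claim therefore follows from
$$U(D)\ge1+G_{h,h'}(D)\qquad\text{for all }h,h'\in\mathcal H.\tag{11}$$
If $T<2+(K-1)\ell$, this holds because gains are at most $T$, and the subsidy is $O(\lambda K^3n^6)$. Otherwise $T\ge8n^2\ge(n+1)^2$, and there are two cases.

**Case 1:** no rival reports more successes or more failures than she has.

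Fix a rival $j$ and write $D_j=Q_j+(a,b)$, with $a,b\ge0$ and $e=a+b\le n$. A posterior is the average of its updates after $\ell-e$ further observations. Thus
$$\pi_{D_j}=\sum_{i=a}^{\ell-b}\nu_j(i)\,\pi_{Q_j+(i,\ell-i)},\qquad \nu_j(i)=\binom{\ell-e}{i-a}\int y^{i-a}(1-y)^{\ell-i-b}\pi_{D_j}(y)\,dy.$$
The probability of $i$ successes in $\ell$ pulls of arm $j$ is
$$\mu_j(i)=\binom\ell i\int y^i(1-y)^{\ell-i}\pi_{D_j}(y)\,dy.$$
Writing $(x)_a$ for the falling factorial, for $a\le i\le\ell-b$ we get
$$\frac{\mu_j(i)}{\nu_j(i)}=\frac{(\ell)_e}{(i)_a(\ell-i)_b}\int y^a(1-y)^b\,\pi_{Q_j+(i,\ell-i)}(y)\,dy.$$
The integral is a ratio of rising factorials. Its numerator is at least $(i)_a(\ell-i)_b$. Its denominator has $e$ factors, the largest being $|D_j|+\ell+1$. Hence
$$\frac{\mu_j(i)}{\nu_j(i)}\ge\Big(\frac{\ell-n+1}{\ell+n+1}\Big)^n\ge1-\frac{2n^2}{\ell}=1-\frac1{2K}.$$
Multiplying over rivals gives $\prod_j\nu_j\le2\prod_j\mu_j$.

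The gain $G_{h,h'}(D)$ is linear in $\pi_D$, so it is at most the mean of $\Gamma$ under $\prod_j\nu_j$. Since $\Gamma\ge0$, this is at most twice its mean under $\prod_j\mu_j$. The audit alone therefore gives (11).

**Case 2:** some rival has $Q_j=D_j+(a,b)$ for integers $a,b$ with $\max(a,b)\ge1$.

The run tests are symmetric in successes and failures, so assume $b\ge a$. Then $b\ge1$. Let $F(q)=\int y^{T-2}\pi_q(y)\,dy$. For $|q|\le n-1$, adding a failure to $q$ multiplies $F$ by
$$\frac{|q|+2}{|q|+T}\le\frac{n+1}T.$$
By (1), adding a success multiplies $F$ by a factor between $1$ and $1/R(q)\le n+1$.

Pass from $D_j$ to $Q_j$ by first adjusting the successes and then adding $b$ failures. All intermediate histories lie in $\mathcal H$, so
$$\frac{F(Q_j)}{F(D_j)}\le(n+1)^{\max(a,0)}\Big(\frac{n+1}T\Big)^b\le\Big(\frac{(n+1)^2}T\Big)^b\le\frac{(n+1)^2}T.$$
The run test $(j,1)$ thus has mean stake $(n+1)^2F(D_j)/F(Q_j)\ge T$. The audit contributes at least $1$, and (11) follows.

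**The subsidy.** Under truthful reports $D=Q_{-k}$, and each run test has mean stake exactly $(n+1)^2$.

For the audit, fix $h,h'$ and let $\mathcal X$ be the set of reward sequences $x$ with $G_{h,h'}(Q_{-k}+x)>0$. Let $\Psi(y)$ be the probability of $\mathcal X$ when the rivals' means are $y$. Each rival is pulled $\ell$ times, so coupling the rewards shows that $\Psi$ is $\ell$-Lipschitz in each coordinate. Bayes' rule and Theorem 2 give
$$\mathbb E_x\max\{0,G_{h,h'}(Q_{-k}+x)\}=\int g_{h,h'}\,\Psi\,\pi_{Q_{-k}}=O(K^3n^3L^2).$$
There are $O(n^4)$ pairs $h,h'$, so $U(Q_{-k})=O(K^3n^7L^2)$. By (10), each of the $K$ sellers has expected bonus at most $\lambda U(Q_{-k})/\gamma$. □

## 5. EXAMPLE AND PERFORMANCE

### 5.1 An example against the earlier mechanism

In a greedy round, Mechanism 3 of [14] pays the selected seller $\lambda_1r_t$ minus $\lambda_2$ times the best rival posterior mean. It pays each other seller $\lambda_3$ times the selected arm's posterior mean. Here $\lambda_1=\lambda_2+\lambda_3$.

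Take $K=2$, $\epsilon=0$, and let all true and reported histories have size $n\ge2T$. Seller 1 has two successes, and seller 2 reports one. If seller 1 is truthful, she is selected in every round and has utility $T(\lambda_1+2\lambda_3)/(n+2)$.

If she reports no successes, arm 2 is selected in every round. Utility in [14] is conditioned on her own history only, so $\theta_2$ has mean $1/2$ and she receives
$$\lambda_3\sum_{i=0}^{T-1}\frac{2+i/2}{n+2+i}.$$
As $n\to\infty$, her gain multiplied by $n$ tends to $T(\lambda_3(T-1)/4-\lambda_1)$. This is positive when $\lambda_3>0$ and $T>1+4\lambda_1/\lambda_3$, which means $T\ge22$ for the experimental parameters of [14]. By continuity, the lie remains profitable for small $\epsilon>0$. So Theorem 5 of [14] does not hold for general horizons.

### 5.2 The performance of Mechanism 2

A platform that knew $\theta$ and paid only commissions would earn $Rev^*(H)=(1-\lambda)T\,\mathbb E_H\max_k\theta_k$.

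THEOREM 5. *Fix $n,K,\lambda$ and $H$, and let $T\to\infty$. Mechanism 2 has $Rev^*(H)-Rev(H)=O(\log^2T)$. Every commission mechanism, with any algorithm, has $Rev^*(H)-Rev(H)=\Omega(\log^2T)$. If no history equals $(n,0)$, the least subsidy at $H$ among truthful commission mechanisms consistent with Thompson sampling is $\Theta(\log^2T)$.*

PROOF. The revenue loss equals $(1-\lambda)Reg(H)+B(H)$. For Thompson sampling, (2) and (4) give $Reg(H)=\sum_t\mathbb E_H^Hc_t=O(K^2nL^2)$. In view of Theorems 1 and 4, it remains to show that every algorithm has $Reg(H)=\Omega(\log^2T)$.

Let $\rho(\theta)$ be the algorithm's expected regret at $\theta$. Take $\theta_1\in[\frac12,\frac58]$ and $\theta_2=\theta_1-\Delta$ with $2/\sqrt T\le\Delta\le\frac18$, and let all other means lie in $[\frac18,\frac14]$. Obtain $\theta'$ by changing the second coordinate to $\theta_1+\Delta$.

By the chain rule, the relative entropy between the two records is the expected number of pulls of arm 2 under $\theta$ times $\mathrm{kl}(\theta_2,\theta_2')\le22\Delta^2$. It is therefore at most $22\Delta\rho(\theta)$. The Bretagnolle–Huber inequality [13, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$. Applied to the event that arm 1 is pulled at most $T/2$ times, it gives
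$$\rho(\theta)+\rho(\theta')\ge\tfrac14T\Delta\,e^{-22\Delta\rho(\theta)}.$$
Thus $y=\Delta(\rho(\theta)+\rho(\theta'))$ satisfies $e^{23y}\ge ye^{22y}\ge T\Delta^2/4$.

The map $\theta\mapsto\theta'$ preserves volume, and $\pi_H$ is bounded away from zero on $[\frac18,\frac34]^K$. So $Reg(H)$ is at least a positive constant times
$$\int_{2/\sqrt T}^{1/8}\frac{\log(T\Delta^2/4)}{\Delta}\,d\Delta=\Omega(\log^2T).\qquad\square$$

Some dependence on $n$ is necessary. Fix $T$ and $K$, take all histories empty, and let $n\to\infty$. Under Thompson sampling, a seller who reports $(n,0)$ wins every round with probability tending to one, so her expected sales tend to $T/2$. Truthful sales total at most $TK/(K+1)$. The subsidy must therefore be at least $\lambda T(K/2-K/(K+1))\ge\lambda T/3$ in the limit.

### 5.3 Bounded bonuses

Mechanism 2 pays very large bonuses with very small probability, so it relies heavily on risk neutrality. This can be avoided for long horizons if honesty is required only as a best response to honest rivals.

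THEOREM 6. *For $T\ge T_0(n,K)$, there is a commission mechanism consistent with Thompson sampling in which every realized bonus is $O(\lambda K^2n^7L^2)$, and truth is the unique best response to truthful rivals at every $H$.*

PROOF. Let $Y_k=1+\max_{h,h'}G_{h,h'}(Q_{-k})$. Theorem 2 with $\Psi=1$ gives $Y_k=O(K^2n^3L^2)$. Pay $2\lambda Y_k/\gamma$ times the score of the first two rewards of arm $k$, and no bonus if it is pulled fewer than twice.

Run indefinitely, Thompson sampling pulls every arm infinitely often almost surely. Indeed, if arm $k$ were pulled finitely often, its posterior would eventually be constant. Each rival's posterior would either become constant or concentrate at $\theta_j<1$. Then $p_t(k)$ would stay bounded away from zero, contradicting the conditional Borel–Cantelli lemma.

There are finitely many triples $(k,H,Q)$. So for large $T$, the probability of fewer than two pulls is at most $\gamma/2$ for all of them. Drawing the arm's rewards in advance shows that the expected paid score lies between $\bar S(Q_k,H_k)-\gamma/2$ and $\bar S(Q_k,H_k)$. By Lemma 3, a lie loses at least $\lambda Y_k$ in bonus. Against truthful rivals it gains at most $\lambda(Y_k-1)$ in commission. □

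## 6. FUTURE WORK

Our bounds are tight in $T$, but we have not optimized the powers of $n$ and $K$. The stakes are finite, computable quantities, though we do not give an efficient algorithm for them. It also remains open whether dominant-strategy truthfulness is possible with polylogarithmic bonuses on every realization.
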